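# Out of Order: The Price of Linear Policies for Myopic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who controls what myopic agents know can persuade them to explore. For deterministic rewards, the independent phases mechanism of Maran, McMahan and Sauerberg achieves constant regret by learning the arms in a fixed order, one at a time. We determine the worst-case cost of both design choices. Consider $T$ agents and $m\ge3$ independent arms with rewards in $[0,1]$, where fully informed agents would try every arm with probability at least $\pi\in(0,1/2]$. Suppose that in each round at most $w\le m$ arms have a chance of being tried for the first time, and put $B=m^2\ln(1/\pi)/w$. Up to absolute constants, the minimax regret of incentive-compatible policies is $T$ if they follow a fixed order and never skip an arm that could be best. It is $\min\{T,\sqrt{BT}\}$ if they follow a fixed order but may skip arms and know $T$. It is $\min\{T,B\}$ if the order is free, and two passes over the arms attain this rate.

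**Keywords:** Incentivized Exploration · Information Design · Multi-Armed Bandits · Minimax Regret · Lower Bounds

## 1 Introduction

A review platform learns about a restaurant only when someone eats there. Diners benefit from earlier experiments but would rather not run one themselves. If the platform publishes everything it knows, they may settle on the first decent restaurant and never find the best one. If it publishes only recommendations, it can hide a few experiments among many sound suggestions, and diners still do best by following its advice. The *myopic multi-armed bandit problem* (MMAB) asks how such a platform should maximize social welfare.

With many options, the platform must also schedule its experiments. The natural schedule starts with the option that looks best in advance, finishes learning it, and moves to the next. Incentives point the same way: nobody will be the first to try an option while a more promising one is known to be untried.

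However, the options that look best in advance need not be the most useful to learn. An option that rarely turns out well gives the platform few sound suggestions in which to hide its experiments. Learning it is slow, and more valuable options wait behind it. We measure the welfare lost in this queue.

### 1.1 Past Work

Kremer et al. [6] introduced the problem and found the optimal policy for two arms with deterministic rewards. Cohen and Mansour [5] found an optimal policy for many arms when all arms but the first take values in $\{-1,1\}$. It explores in decreasing order of prior means. Mansour et al. [8] obtain constant regret for deterministic utilities in a more general model.

Our starting point is the work of Maran, McMahan and Sauerberg [9], which allows general independent priors. They define *linear policies*, which learn the arms in a fixed order. Their *independent phases mechanism* (IPM) is a linear policy that assigns each arm a predetermined interval of rounds. When all arms are explorable, its regret is bounded by a constant that depends on the prior.

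For stochastic rewards, Mansour et al. [7] developed the technique of hiding randomized exploration within exploitation. Sellke and Slivkins [11] showed that the exploration probability can grow exponentially. They also gave upper and lower bounds on the time needed to sample every arm. Recent work relaxes the assumptions on priors and on what agents know [4, 10]. To our knowledge, the regret caused by a fixed order or by separate phases has not been determined.

We borrow several ideas. Lemma 1 balances an agent's gains and losses as in [5, 6], and tests deviations to a mixture of arms as in [11]. Our mechanisms use a greedy start as in [3], hidden and compounding exploration [7, 11], and shared randomness to keep explorations in order [5].

### 1.2 Our Contributions

Assume $m\ge3$ independent rewards in $[0,1]$. Suppose fully informed agents would try every arm with probability at least $\pi\le1/2$, and write $L=\ln(1/\pi)$. We prove the following minimax regret rates for incentive-compatible policies that know $T$. Each entry is capped at $T$, and all hidden constants are absolute.

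| | One arm at a time | Any number at a time |
|---|---|---|
| Linear | $\Theta(T)$ | $\Theta(T)$ |
| Fixed order, skipping allowed | $\Theta(m\sqrt{TL})$ | $\Theta(\sqrt{mTL})$ |
| Free order | $\Theta(m^2L)$ | $\Theta(mL)$ |

Theorems 1 and 2 also give the tight interpolation between the columns.

The first row applies to IPM. For every $T$, there is a three-arm instance on which the best incentive-compatible policy has regret at most $117$, while every linear one has regret at least $T/70$. Thus the exploration order found to be optimal in [5] is not even approximately regret-optimal for general priors. The instances behind the first two rows depend on $T$, so they are consistent with the prior-dependent guarantee of [9].

The second row shows that abandoning slow arms is only a partial repair. For constant $\pi$, a fixed order costs $\Omega(\sqrt{mT})$. This is the minimax rate for bandits with *noisy* rewards [1, 2], although here one pull reveals an arm completely.

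The third row shows that two passes remove the dependence on $T$. Handling one arm at a time still costs a factor of $m$, however often arms are revisited.

## 2 Preliminaries

There are $m$ arms with independent rewards $R_k\sim D_k$ in $[0,1]$. Each reward is drawn once, and every pull of arm $k$ returns $R_k$. The prior $D=D_1\times\dots\times D_m$ is common knowledge, and the means satisfy $\mu_1\ge\dots\ge\mu_m$.

In round $t$, the principal recommends an arm $a_t$ using the history and a private random seed. Agent $t$ knows the policy, the round and the recommendation. Define

$$\rho_t=\mathbb E\big[\max_kR_k-R_{a_t}\big],\qquad \mathrm{Reg}_T=\sum_{t\le T}\rho_t .$$

This is regret against the *offline-best* benchmark of [9]. The *second-best* benchmark is the optimal incentive-compatible policy.

We measure how easy an instance is by

$$\pi(D)=\Pr[R_i<\mu_m\text{ for all }i<m].$$

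This is the probability that agents who see the whole history try every arm, if they break ties in favor of arms already pulled. When $\pi(D)>0$, every arm is explorable.

### 2.1 Policies

**Definition 1.** *A policy is Bayesian incentive-compatible (BIC) if $\mathbb E[(R_k-R_j)\mathbf 1\{a_t=k\}]\ge0$ for all arms $j,k$ and all rounds $t$ within its horizon.*

Let $\tau_k$ be the round in which arm $k$ is first pulled, with $\tau_k=\infty$ if it never is.

**Definition 2.** *A policy is ordered if there is a fixed ordering of the arms that its first pulls almost surely respect. Arms may be skipped. An ordered policy is linear if, whenever it first pulls an arm, each earlier arm $k$ in the ordering has been pulled or has $\sup D_k$ at most the best reward seen.*

This formalizes the linear policies of [9]. The ordering may depend on the prior and the horizon. The timing of first pulls and the choice of arms to skip may be random and adaptive.

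**Definition 3.** *Let $F_t=\{k:\Pr[\tau_k=t]>0\}$. The width of a policy is $\max_t|F_t|$.*

A policy whose phases are fixed in advance, each trying only one new arm, has width 1. IPM has width at most 2, since its $k$-phase can try only arms $k$ and $k+1$ for the first time. Every policy has width at most $m$.

**Observation 1.** *The time $\tau_k$ is a function of the seed and $(R_j)_{j\ne k}$. Given the seed and the history, the rewards of the unpulled arms have their prior distribution.*

*Proof.* Nothing the principal sees before pulling an arm depends on that arm's reward, and the rewards and seed are independent. ∎

## 3 Construction

### 3.1 Intuition

Take three arms. An *incumbent* usually pays $1/2$, but pays $1/4$ with probability about $\pi$. A *long shot* usually pays $1/4$, but pays $3/4$ with a small probability $\varepsilon$. The *last arm* pays $3/4$ with probability about $1/3$ and otherwise nothing. Its mean is slightly below that of the long shot, so incentives put it after the long shot in any fixed order.

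Initially, agents accept the long shot only because the incumbent may be poor. Further exploration must be financed by the long shot's rare successes. The probability of having tried it therefore grows by a factor of only $1+O(\varepsilon)$ per round.

An ordered policy can wait about $L/\varepsilon$ rounds, losing a constant per round because the last arm is untried. Otherwise it must move on and lose about $\varepsilon$ per round forever. The two losses balance at $\sqrt{TL}$. With many long shots, the same growth limit gives the dependence on width.

### 3.2 Instance

Fix integers $d,n\ge1$ with $m=d+n+1$, and numbers $0<p\le8/15$ and $0<\varepsilon\le1/(16n)$. Let

$$R_k=(X_k+Z_k)/4,$$

where all $X_k,Z_k$ are independent and each $Z_k$ is uniform on $[0,\varepsilon]$. The $Z_k$ serve only to make the priors continuous.

1. An *incumbent* $i\le d$ has $X_i=1$ with probability $p$, and $X_i=2$ otherwise.
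2. A *long shot* $k\in\{d+1,\dots,m-1\}$ has $X_k=3$ with probability $\varepsilon$, and $X_k=1$ otherwise.
3. The *last arm* has $X_m=3$ with probability $(1+\varepsilon)/3$, and $X_m=0$ otherwise.

The three kinds of arms have strictly decreasing means

$$\frac{2-p}{4}+\frac{\varepsilon}{8}\;>\;\frac14+\frac{5\varepsilon}{8}\;>\;\frac14+\frac{3\varepsilon}{8}.$$

For $i<m$, we have $R_i<\mu_m$ exactly when $X_i=1$. Hence

$$\pi(D)=p^d(1-\varepsilon)^n\ge\tfrac{15}{16}\,p^d. \tag{1}$$

Note also that $\Pr[X_m=0]\ge5/8$, and that the probability of some long shot having $X_k=3$ is at most $1/16$.

Let $H$ be the event that at least half the incumbents have $X_i=2$, and write $\Pr_H$ for probability conditioned on $H$. Put $q=\Pr[H^c]$ and $\lambda=\ln(1/q)$. Neither depends on $\varepsilon$. We only use parameters with $q\le8/15$.

## 4 Analysis

In this section we prove the lower bounds.

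**Theorem 1 (Main Result).** *There is an absolute constant $c>0$ with the following property. Let $m\ge3$, $1\le w\le m$, $0<\pi\le1/2$ and $T\ge1$, and put $B=m^2\ln(1/\pi)/w$. Each statement below holds on some $m$-arm instance with continuous independent priors on $[0,1]$ and $\pi(D)\ge\pi$.*

*(a) Every linear BIC policy has $\mathrm{Reg}_T\ge T/70$. So does every ordered infinite-horizon BIC policy with $\mathrm{Reg}_{T'}=o(T')$ as $T'\to\infty$.*

*(b) Every ordered BIC policy of width at most $w$ has $\mathrm{Reg}_T\ge c\min\{T,\sqrt{BT}\}$.*

*(c) Every BIC policy of width at most $w$ has $\mathrm{Reg}_T\ge c\min\{T,B\}$.*

Fix an instance from Section 3.2 and a BIC policy of width at most $w$. All rounds below lie within its horizon. We first limit how fast the long shots can be explored, and then convert this limit into regret. Let $N_k(t)$ count the rounds $s\le t$ with $k\in F_s$.

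**Lemma 1.** *Every long shot $k$ satisfies $q+(1-q)\Pr_H[\tau_k\le t]\le q\,e^{10\varepsilon N_k(t)}$.*

*Proof.* Let $G_t=H^c\cup\{\tau_k\le t\}$. The left side is $y_t=\Pr[G_t]$, and $y_0=q$. Let $\bar R$ be the average reward of the incumbents. Averaging the BIC constraints against them gives

$$\mathbb E[(R_k-\bar R)\mathbf 1\{a_t=k\}]\ge0 .$$

We split the event $\{a_t=k\}$ into two parts.

The first part is $H\cap\{\tau_k=t\}$. It has probability $y_t-y_{t-1}$ and is independent of $R_k$ by Observation 1. Since $\bar R\ge3/8$ on $H$, it contributes at most

$$\Big(\mu_k-\frac38\Big)(y_t-y_{t-1})=-\frac{1-5\varepsilon}{8}\,(y_t-y_{t-1}).$$

The remaining part is contained in $G_{t-1}$, which is also independent of $R_k$. We always have $\bar R\ge1/4$ and $R_k\ge1/4$. So this part contributes at most

$$\mathbb E\big[(R_k-\tfrac14)\mathbf 1_{G_{t-1}}\big]=\frac{5\varepsilon}{8}\,y_{t-1}.$$

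Therefore $y_t\le y_{t-1}/(1-5\varepsilon)\le e^{10\varepsilon}y_{t-1}$, using $5\varepsilon\le1/2$. If $k\notin F_t$, then $y_t=y_{t-1}$. The claim follows by induction. ∎

Call a long shot $k$ *slow at time $t$* if $\Pr_H[\tau_k\le t]\le1/16$, and define

$$t^*=\frac{n\lambda}{320\,w\varepsilon}.$$

**Lemma 2.** *At any time $t\le t^*$, at least $n/2$ long shots are slow.*

*Proof.* The width bound gives $\sum_kN_k(t)\le wt\le n\lambda/(320\varepsilon)$. So at least $n/2$ long shots have $N_k(t)\le\lambda/(160\varepsilon)$. For these arms, Lemma 1 and the weighted AM–GM inequality give

$$q+(1-q)\Pr\nolimits_H[\tau_k\le t]\le q^{15/16}\le q+\frac{1-q}{16}.\qquad∎$$

For $k>d$, let $Q_k$ be the event that $X_j<3$ for all $j\ne k$.

**Lemma 3.** *In every round $s$,*

$$\rho_s\ge\frac1{10}\sum_{k>d}\Pr[X_k=3]\cdot\Pr\nolimits_H[Q_k,\ \tau_k>s].$$

*Proof.* The events $\{X_k=3\}\cap H\cap Q_k\cap\{\tau_k>s\}$ are disjoint. On the $k$-th one, agent $s$ does not pull arm $k$, which beats every other arm by at least $(1-\varepsilon)/4\ge15/64$. By Observation 1, $X_k$ is independent of $H\cap Q_k\cap\{\tau_k>s\}$. Finally, $\Pr[H]\ge7/15$ and $\frac{15}{64}\cdot\frac7{15}>\frac1{10}$. ∎

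We can now make precise the choice between waiting and moving on.

**Lemma 4.** *Suppose the policy is ordered, and let $1\le t\le t^*$. At least one of the following holds:*

*(i) $\rho_s\ge1/70$ for every $s\le t$;*

*(ii) $\rho_s\ge n\varepsilon/110$ in every round $s$, and the policy is not linear.*

*Proof.* We distinguish two cases.

**Case 1:** $\Pr_H[\tau_m\le t]\le1/2$. For $s\le t$, we have $\Pr_H[Q_m,\tau_m>s]\ge\frac12-\frac1{16}$. The term $k=m$ in Lemma 3 gives

$$\rho_s\ge\frac1{10}\cdot\frac13\cdot\frac7{16}>\frac1{70}.$$

**Case 2:** $\Pr_H[\tau_m\le t]>1/2$. We claim that every long shot precedes arm $m$ in the policy's ordering. Suppose instead that $m$ precedes a long shot $k$. Let $s$ be the first round with $\Pr[a_s=m]>0$. On $\{a_s=m\}$, almost surely neither arm has been pulled before. Observation 1 then gives

$$\mathbb E[(R_m-R_k)\mathbf 1\{a_s=m\}]=(\mu_m-\mu_k)\Pr[a_s=m]<0,$$

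contradicting BIC. This proves the claim.

By Observation 1, $\Pr_H[\tau_m\le t,\ X_m=0]\ge\frac12\cdot\frac58$. Let $k$ be slow at time $t$. Remove the outcomes in which another long shot has $X_j=3$, and those in which $\tau_k\le t$. This leaves

$$\Pr\nolimits_H[Q_k,\ \tau_m\le t<\tau_k]\ge\frac5{16}-\frac1{16}-\frac1{16}=\frac3{16}. \tag{2}$$

Since $k$ precedes $m$, we have $\tau_k=\infty$ almost surely on this event. By Lemmas 2 and 3, every round $s$ has

$$\rho_s\ge\frac1{10}\cdot\frac n2\cdot\varepsilon\cdot\frac3{16}>\frac{n\varepsilon}{110}.$$

Moreover, on the event in (2), arm $m$ is first pulled while arm $k$ is unpulled and all rewards seen are below $3/4<\sup D_k$. So the policy is not linear. ∎

*Proof of Theorem 1.* We first show that, for any admissible $d,n,p$, suitable choices of $\varepsilon$ give the lower bounds

$$T/70,\qquad \Omega\big(\min\{T,\ n\sqrt{\lambda T/w}\}\big),\qquad \Omega\big(\min\{T,\ n^2\lambda/w\}\big) \tag{3}$$

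in parts (a), (b) and (c), respectively.

The first agent must be recommended an incumbent, so Lemma 3 gives $\rho_1\ge\frac1{10}\cdot\frac13\cdot\frac{15}{16}=\frac1{32}$. If $t^*<1$, this already shows $\mathrm{Reg}_T=\Omega(\min\{T,t^*\})$. Otherwise put $t=\min\{T,\lfloor t^*\rfloor\}$, which is at least $\min\{T,t^*\}/2$.

(a) Take $w=m$, which restricts nothing, and take $\varepsilon$ small enough that $t^*\ge T$. Alternative (ii) of Lemma 4 is impossible for a linear policy. It is also impossible for a policy with sublinear regret. So (i) holds with $t=T$.

(b) Lemma 4 gives $\mathrm{Reg}_T=\Omega(\min\{T,t^*,n\varepsilon T\})$. Choose $\varepsilon=\min\{1/(16n),\sqrt{\lambda/(wT)}\}$. Then

$$t^*\ge\frac{n}{320}\sqrt{\lambda T/w},\qquad n\varepsilon T=\min\{T/16,\ n\sqrt{\lambda T/w}\}.$$

(c) Choose $\varepsilon=1/(16n)$, so that $t^*=n^2\lambda/(20w)$. If $k$ is slow at time $t$ and $s\le t$, then $\Pr_H[Q_k,\tau_k>s]\ge\frac58-\frac1{16}-\frac1{16}=\frac12$. Lemmas 2 and 3 give $\rho_s\ge n\varepsilon/40=1/640$. This completes the proof of (3).

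Finally, set $d=1$, $n=m-2\ge m/3$ and $p=16\pi/15$. Then $q=p\le8/15$, and $\pi(D)\ge\pi$ by (1). Also $\lambda=\ln(1/\pi)-\ln(16/15)\ge0.9\ln(1/\pi)$. Substituting into (3) proves the theorem. ∎

*Remark 1.* A few exceptions to the order do not help. Instead of requiring the policy to be ordered, assume only that the expected number of long shots with $\tau_m<\tau_k<\infty$ is at most $n/50$. Case 1 and inequality (2) did not use the ordering. In Case 2, summing over the slow arms now gives

$$\sum_k\Pr\nolimits_H[Q_k,\tau_k=\infty]\ge\frac{3n}{32}-\frac{15}{7}\cdot\frac n{50}\ge\frac n{20}.$$

So part (b) still holds, with a smaller constant.

## 5 Achieving the Bounds

We now show that Theorem 1 is tight. Part (a) is tight because regret never exceeds $T$. For the other parts, fix any instance with $\pi(D)\ge\pi$, where $0<\pi\le1/2$, and put

$$J=2+\lceil\log_2(1/\pi)\rceil=O(\ln(1/\pi)).$$

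To *exploit* means to recommend a pulled arm of highest reward.

Let $C_k$ be the event that $R_i<\mu_k$ for all $i<k$. Then $C_1\supseteq\dots\supseteq C_m$, the event $C_1$ always holds, and $\Pr[C_k]\ge\pi$. Both of our mechanisms begin with a *greedy pass*: in round $k\le m$, recommend arm $k$ if $C_k$ holds, and otherwise exploit. This pulls exactly the arms in $[\nu]=\{1,\dots,\nu\}$, where $\nu$ is the last index for which $C_\nu$ holds. Let $W=\max_{i\le\nu}R_i$.

**Observation 2.** *The greedy pass is BIC and has width 1. Every arm $j>\nu$ has $\mu_j\le W$.*

*Proof.* If $\nu<m$, then $C_{\nu+1}$ fails, so $W\ge\mu_{\nu+1}\ge\mu_j$. Thus every recommendation in the pass has the highest posterior mean given the history. Only arm $k$ can be first pulled in round $k$. ∎

For a set $S$ of arms and $k\in S$, define

$$M_S=\max\big(\{W\}\cup\{R_j:j\in S\}\big),\qquad f(S)=\mathbb E[M_S],$$

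$$\Delta_k(S)=f(S)-f(S\setminus k)=\mathbb E\big[(R_k-M_{S\setminus k})_+\big].$$

The marginal value $\Delta_k(S)$ can only decrease as $S$ grows. Also, $f([m])=\mathbb E[\max_kR_k]$. The next lemma shows that arms can be learned at a speed proportional to their marginal values.

**Lemma 5.** *Let $A,K$ be fixed disjoint sets of arms, and let $S=A\cup K$. Let $\ell\ge1$ be an integer with $\Delta_k(S)\ge1/\ell$ for all $k\in K$. Suppose that at a fixed time after the greedy pass, the set of pulled arms is exactly $[\nu]\cup A$. Then there is a BIC phase of $2\ell J$ rounds whose first pulls are exactly the arms of $K\setminus[\nu]$, in increasing order. Its regret is at most*

$$|K|+2\ell J\,\big(f([m])-f(A)\big).$$

*Proof.* At most one $k\in S$ has $R_k>M_{S\setminus k}$. Hence $\sum_{k\in K}\Delta_k(S)\le1$, and so $|K|\le\ell$.

Put $z_1=2^{1-J}\le\pi/2$, and $z_i=2^{i-1-J}$ for $2\le i\le J$. These numbers sum to 1, and $z_i=z_1+\dots+z_{i-1}$ for $i\ge2$. The phase consists of $J$ blocks of $2\ell$ rounds and runs as follows.

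1. Using fresh, independent randomness, draw a block $I$ with $\Pr[I=i]=z_i$ and a uniform offset $U\in\{0,\dots,\ell-1\}$.
2. For $r=1,\dots,|K|$, in round $U+r$ of block $I$, recommend the $r$-th smallest arm of $K$ if it is unpulled.
3. In all other cases, exploit.

At most $|K|$ rounds explore, and every other round earns at least $M_A$. This gives the regret bound.

To check BIC, fix a round $t$ in block $i$ and arms $k\ne j$. For each arm $a$, let $V_a=R_a$ if it was pulled before round $t$, and $V_a=\mu_a$ otherwise. By Observation 1, we must show

$$\mathbb E[(V_k-V_j)\mathbf 1\{a_t=k\}]\ge0 .$$

By Observation 2, the integrand is nonnegative whenever the principal exploits. This settles $k\notin K$. An arm $k\in K$ is explored in round $t$ with probability at most $z_i/\ell$, which contributes at least $-z_i/\ell$. It suffices to find a contribution of $z_i/\ell$ from exploitation.

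**Case 1:** $i\ge2$. On $\{I<i\}$, the principal exploits and the pulled set is $[\nu]\cup S$. Every arm $a\ne k$ then has $V_a\le M_{S\setminus k}$. So $k$ is recommended whenever $R_k>M_{S\setminus k}$. Since $I$ is independent of the rewards, the contribution is at least

$$\Pr[I<i]\,\Delta_k(S)\ge z_i/\ell .$$

**Case 2:** $i=1$. Let $Y=\max(\{\mu_k\}\cup\{R_a:a\in A,\ a>k\})$, and consider the event $\{I>1\}\cap C_k\cap\{R_k>Y\}$. On this event $R_k>\mu_k$, so $\nu=k$. The principal exploits, and the pulled set is $[k]\cup A$. Arms $a<k$ have $R_a<\mu_k$. Arms $a>k$ either lie in $A$ or have $V_a=\mu_a\le\mu_k$. Thus $V_a\le Y$ for all $a\ne k$, and $k$ is recommended.

The variable $R_k-Y$ depends only on $R_k,\dots,R_m$, so it is independent of $C_k$. The contribution is therefore at least

$$(1-z_1)\,\pi\;\mathbb E[(R_k-Y)_+].$$

We claim that $(R_k-M_{S\setminus k})_+\le(R_k-Y)_+$ always holds. On $C_k$, the left side is zero because $W\ge R_k$. Off $C_k$, Observation 2 gives $W\ge\mu_k$, so $M_{S\setminus k}\ge Y$. Hence $\mathbb E[(R_k-Y)_+]\ge\Delta_k(S)\ge1/\ell$, and the contribution is at least $\pi/(2\ell)\ge z_1/\ell$. ∎

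To schedule the phases, we rank the arms by the standard reverse greedy rule. Start with $S_m=[m]$. For $i=m,\dots,1$, choose $k_i\in S_i$ minimizing $\Delta_k(S_i)$, call the minimum $g_i$, and set $S_{i-1}=S_i\setminus k_i$.

**Observation 3.** *We have $1\ge g_1\ge\dots\ge g_m\ge0$ and $f([m])-f(S_i)=\sum_{j>i}g_j$.*

*Proof.* Monotonicity follows from $g_{i-1}=\Delta_{k_{i-1}}(S_{i-1})\ge\Delta_{k_{i-1}}(S_i)\ge g_i$. The identity follows by telescoping. ∎

**Theorem 2.** *Let the rewards be independent and lie in $[0,1]$, with $\pi(D)\ge\pi$ for some $0<\pi\le1/2$. Let $1\le w\le m$.*

*(a) There is a single BIC policy of width at most $w$ with $\mathrm{Reg}_T\le13Jm^2/w=O(B)$ for all $T$.*

*(b) For each $T$, there is an ordered BIC policy of width at most $w$ with $\mathrm{Reg}_T\le10m\sqrt{JT/w}=O(\sqrt{BT})$.*

*Proof.* Both policies run the greedy pass, apply Lemma 5 to a fixed sequence of batches of at most $w$ arms, and then exploit forever. They are therefore BIC and have width at most $w$.

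(a) Say that an index $j$ with $g_j>0$ has *level* $h(j)\ge1$ if $2^{-h(j)}<g_j\le2^{1-h(j)}$. Each level is an interval of indices. Cut it into consecutive batches of size $w$, with at most one smaller batch. Process all batches in increasing order of index.

For a batch $\{k_{a+1},\dots,k_b\}$ of level $h$, use Lemma 5 with $A=S_a$, $S=S_b$ and $\ell=2^h$. Its hypothesis holds because $\Delta_k(S_b)\ge g_b>2^{-h}$ for all $k\in S_b$. By Observation 3, there is no regret after the last batch. The total regret is thus at most

$$2m+\sum_{\text{batches}}2^{h+1}J\sum_{j>a}g_j .$$

Fix $j$ with $g_j>0$. Any batch with $a<j$ has level $h\le h(j)$, and its term involving $g_j$ is at most $4J\cdot2^{h-h(j)}$. There are at most $m/w$ full batches, so these contribute at most $4Jm/w$. There is at most one smaller batch per level, so those contribute at most $8J$. Summing over $j$ gives

$$\mathrm{Reg}_T\le2m+m\,(4Jm/w+8J)\le13Jm^2/w .$$

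(b) Put $\ell=\lceil\sqrt{wT/J}\,\rceil$, and let $i$ be the number of indices with $g_j\ge1/\ell$. Every $k\in S_i$ has $\Delta_k(S_i)\ge1/\ell$. Sort $S_i$ by the original arm labels and cut it into at most $\lceil m/w\rceil\le2m/w$ consecutive batches of size at most $w$.

Marginal values only increase on subsets of $S_i$, so Lemma 5 applies to each batch in turn with this $\ell$. The first pulls are $1,\dots,\nu$, followed by $S_i\setminus[\nu]$ in increasing order. The policy is therefore ordered.

The last phase ends within $m+4m\ell J/w$ rounds. By Observation 3, each later round has regret at most $m/\ell$. If $T\ge Jm^2/w$, then $\ell\le2\sqrt{wT/J}$ and $JT/w\ge1$, so

$$\mathrm{Reg}_T\le m+\frac{4m\ell J}{w}+\frac{mT}{\ell}\le10m\sqrt{JT/w}.$$

For smaller $T$, the bound follows from $\mathrm{Reg}_T\le T$. ∎

Taking $w=m$ in part (a) shows that second-best has regret at most $13Jm$. This gives a comparison among incentive-compatible policies alone.

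**Corollary 1.** *The lower bounds of Theorem 1 hold against the second-best benchmark after subtracting $13Jm$. In particular, for every $T$ there is a three-arm instance with $\pi(D)\ge1/2$ on which every linear BIC policy, including IPM, loses at least $T/70-117$ to second-best.*

One might prefer an assumption on each arm separately. The same construction gives tight rates in that case too.

**Corollary 2.** *Let $m\ge3$, $1\le w\le m$ and $0<p\le1/4$. Consider independent priors on $[0,1]$ with $\Pr[R_i<\mu_m]\ge p$ for each $i<m$, and put $B'=m^3\ln(1/p)/w$. The minimax regret of BIC policies of width at most $w$ is $\Theta(\min\{T,B'\})$. For ordered such policies that know $T$, it is $\Theta(\min\{T,\sqrt{B'T}\})$.*

*Proof.* The upper bounds follow from Theorem 2 with $\pi=p^{m-1}$. For the lower bounds, use Section 3.2 with $d=\lfloor m/2\rfloor\ge m/3$ and $n=m-d-1\ge m/4$. This instance belongs to the stated class. Markov's inequality gives $q\le2p\le1/2$. Each outcome with more than $d/2$ low incumbents has probability at most $(p(1-p))^{d/2}$, so

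$$q\le\big(4p(1-p)\big)^{d/2}\le p^{d/10}.$$

The last step holds because $4p^{4/5}(1-p)$ is increasing on $(0,1/4]$ and is below 1 at $1/4$. Thus $\lambda=\Omega(m\ln(1/p))$, and (3) gives the result. ∎

## 6 Future Work

Our rates are tight up to absolute constants, which we have not optimized. Our mechanisms are randomized, whereas IPM is deterministic for continuous priors. It would be useful to know whether a simple threshold rule attains the same rates.

Maran et al. [9] also suggest using phases for correlated priors. Our lower bounds apply there, since independent priors are a special case. Our upper bounds use independence to control the posterior means of unpulled arms and to start each phase. We do not know the best regret of ordered policies when one arm carries information about another.

## References

[1] J.-Y. Audibert and S. Bubeck. "Minimax Policies for Adversarial and Stochastic Bandits". In: *COLT* (2009).

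[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. "The Nonstochastic Multiarmed Bandit Problem". In: *SIAM Journal on Computing* 32.1 (2002).

[3] G. Bahar, O. Ben-Porat, K. Leyton-Brown, and M. Tennenholtz. "Fiduciary Bandits". In: *ICML* (2020). arXiv:1905.07043.

[4] D. Chakarov, L. Cohen, and N. Srebro. *On Incentivized Exploration beyond Bayesianism and Full-Information*. 2026. arXiv:2607.18300.

[5] L. Cohen and Y. Mansour. "Optimal Algorithm for Bayesian Incentive-Compatible Exploration". In: *EC* (2019). arXiv:1810.10304.

[6] I. Kremer, Y. Mansour, and M. Perry. "Implementing the 'Wisdom of the Crowd'". In: *Journal of Political Economy* 122.5 (2014).

[7] Y. Mansour, A. Slivkins, and V. Syrgkanis. "Bayesian Incentive-Compatible Bandit Exploration". In: *EC* (2015). arXiv:1502.04147.

[8] Y. Mansour, A. Slivkins, V. Syrgkanis, and Z. S. Wu. *Bayesian Exploration: Incentivizing Exploration in Bayesian Games*. 2016. arXiv:1602.07570.

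[9] A. Maran, J. McMahan, and N. Sauerberg. *Noble Deceit: Optimizing Social Welfare for Myopic Multi-Armed Bandits*. Manuscript, University of Wisconsin-Madison.

[10] R. Ramalingam, O. Bastani, and A. Roth. *Prior-Agnostic Incentive-Compatible Exploration*. 2026. arXiv:2602.20465.

[11] M. Sellke and A. Slivkins. "The Price of Incentivizing Exploration: A Characterization via Thompson Sampling and Sample Complexity". In: *EC* (2021). arXiv:2002.00558.
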